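\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bk}{\mathbf k}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\quad}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
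\newtheorem{As}[Th]{Assumption}

\title{Uniform Approximation of Score Functions by GELU Networks\\ on Domains of Increasing Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how a GELU network must grow in order to approximate the score of a Gaussian convolution, together with its derivatives, at every point of a ball of radius $R$. This includes the points where the density is exponentially small. The clean data may have any distribution on the image of a $\beta$-H\"older map from $[0,1]^d$ to $\R^D$, and the noise level is $\sigma$. Up to logarithmic factors, $D(R/\sigma^2)^{d/\min\{\beta,2\}}$ weights give any fixed accuracy for the associated denoiser, with derivatives that are bounded on the whole space. The exponent is optimal for networks of polylogarithmic depth and quasi-polynomial weights. For closed surfaces with latent density bounded above and below, the same quantity without the factor $D$ is the minimax sample size for uniform estimation. The main tool is a nearly optimal positive quadrature formula that preserves, with small relative error, all Laplace integrals with a H\"older exponent against an arbitrary measure.
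\end{abstract}

\tableofcontents

\section{Introduction}

We study how well feedforward networks with the Gaussian Error Linear Unit (GELU) activation approximate a score function and its derivatives uniformly on a large ball. Most of such a ball lies far from the data, where the density is exponentially small. Accuracy there matters whenever a score is evaluated under a law other than its own, as in guided sampling \citep{ho22}. Uniform accuracy is also a hypothesis of some convergence results for diffusion models \citep{debortoli21}.

\citet{yp25a} constructed GELU networks for multiplication, exponentiation and division whose derivatives stay under control on domains of increasing size. A score is assembled from these operations, and \citet{yp25b} used them to approximate the score of noisy low-dimensional data along with its derivatives. The error in that result is averaged against the data density, as in much of the literature \citep{oko23,tang24}. Averaging allows one to discard the region where the denominator of the score is small. Another way to avoid this region is to regularize the density \citep{luo26}. We ask what it costs to keep it: how must the network grow with the radius $R$ of the domain and the inverse of the noise level $\sigma$?

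We answer this question for an arbitrary law on the image of a $\beta$-H\"older map $g:[0,1]^d\to\R^D$. The answer is the quantity
\begin{equation}
\label{eq:answer}
(R/\sigma^2)^{d/\min\{\beta,2\}}.
\end{equation}
At a fixed small accuracy for the denoiser, and up to logarithmic factors, it plays three roles. Multiplied by $D$, it is a sufficient number of weights, with no assumption on density or reach (Theorem~\ref{th:main}). It is a necessary number of weights for networks of polylogarithmic depth and quasi-polynomial weights (Theorem~\ref{th:lower}). For closed surfaces with latent density bounded above and below, it is the minimax sample size, however large $D$ is (Theorem~\ref{th:minimax}).

Thus there is a threshold at $\beta=2$. Take $R\asymp1$. For $\beta\geq2$, the quantity \eqref{eq:answer} is $\sigma^{-d}$, the number of balls of radius $\sigma$ needed to cover a $d$-dimensional surface. For $\beta=1$ this many balls still cover the support, but the cost is $\sigma^{-2d}$.

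The proof rests on one geometric observation. A score is a ratio of Laplace integrals $\int e^{V}\dd\nu$, where the exponent $V$ depends on the query point and has H\"older norm of order $\rho=R/\sigma^2$. Let $\beta\geq2$. Expanding $e^V$ in polynomials requires cells of side about $1/\rho$, hence $\rho^d$ cells. On larger cells, of side $\rho^{-1/2}$, the exponent is nearly linear, but there are $\rho^{d/2}$ essentially different slopes per cell, so nothing seems to be gained. However, a normalized exponent matters only where it is close to the upper envelope of all normalized exponents. At such points the slope is an almost monotone function of the position, and only $\rho^{d/2}$ pairs of a cell and a slope occur in total.

We count these pairs with the change of variables of \citet{minty62}. The same geometry underlies the polytope approximation of \citet{dudley74}, and it was used in entropic optimal transport by \citet{carlier23}. The envelope is familiar from universal coding \citep{shtarkov87} and sensitivity sampling \citep{langberg10}.

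\head{Paper structure.}
Section~\ref{sec:prelim} describes the networks and the data model. Section~\ref{sec:main} contains the upper and lower bounds. Two constructions are postponed to Appendix~\ref{sec:deferred}, and Appendix~\ref{sec:aux} collects auxiliary facts.

\head{Notation.}
For $\bk\in\Z_+^r$, the symbols $|\bk|$, $\bk!$, $v^\bk$ and $\partial^\bk$ have their usual multi-index meaning. We write $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $\log x=\ln(x\vee e)$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $\cO$ depend only on $d$, $\beta$ and the number $m$ of derivatives. Throughout,
\[
\gamma=\beta\wedge2.
\]

\section{Preliminaries and notations}
\label{sec:prelim}

\head{Norms.}
The Euclidean norm is $\|\cdot\|$, and $\cB(R)$ is the closed ball of radius $R$ about the origin of $\R^D$. For a vector-valued function, $\|f\|_{L^\infty(\Omega)}$ is the supremum of $\|f(x)\|$ over $\Omega$.

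\head{Smoothness spaces.}
We put $|f|_{W^{k,\infty}(\Omega)}=\max_{|\bk|=k}\|\partial^\bk f\|_{L^\infty(\Omega)}$ and $\|f\|_{W^{m,\infty}(\Omega)}=\max_{k\leq m}|f|_{W^{k,\infty}(\Omega)}$. For $\beta>0$ and $r=\ceil\beta-1$, the H\"older norm is
\[
\|f\|_{\cH^\beta(\Omega)}=\|f\|_{W^{r,\infty}(\Omega)}\vee\max_{|\bk|=r}\,\sup_{u\neq v}\frac{\|\partial^\bk f(u)-\partial^\bk f(v)\|}{\|u-v\|^{\beta-r}}.
\]
We omit $\Omega$ when it is $[0,1]^d$.

\head{Neural networks.}
Let $\gelu(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. A network of depth $L$ with layer sizes $W=(W_0,\dots,W_L)$ is a composition of $L$ affine maps, with $\gelu$ applied coordinatewise between consecutive ones. It belongs to $\NN(L,W,S,B)$ if at most $S$ of its weights and biases are non-zero and all of them lie in $[-B,B]$.

\head{Score functions.}
We work with the following model.

\begin{As}
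\label{as:model}
The clean data point is $g(U)$, where $U$ has an arbitrary Borel law $\nu$ on $[0,1]^d$, and $g:[0,1]^d\to\R^D$ satisfies $\|g\|_{L^\infty}\leq1$ and $\|g\|_{\cH^\beta}\leq H$ for some $H\geq1$.
\end{As}

Let $p_\sigma$ be the density of $g(U)+\sigma Z$, where $Z\sim\mathcal N(0,I_D)$ is independent of $U$. Then
\[
\nabla\ln p_\sigma(x)=\frac{f_\sigma(x)-x}{\sigma^2},\qquad f_\sigma(x)=\E[g(U)\mid g(U)+\sigma Z=x].
\]
So approximating the score amounts to approximating the \emph{denoiser} $f_\sigma$. We have $f_\sigma(x)=F(x/\sigma^2,1/\sigma^2)$, where
\begin{equation}
\label{eq:F}
F(\eta,\tau)=\frac{\int g\,e^{V_{\eta,\tau}}\dd\nu}{\int e^{V_{\eta,\tau}}\dd\nu},\qquad V_{\eta,\tau}(u)=\ip\eta{g(u)}-\frac\tau2\|g(u)\|^2.
\end{equation}

\section{Main results}
\label{sec:main}

In Subsection~\ref{sub:laplace} we replace $\nu$ by a measure with few atoms. Subsection~\ref{sub:score} turns this measure into a network. Subsection~\ref{sub:opt} shows that the size of the network is optimal and finds the number of samples needed for uniform accuracy.

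\subsection{Approximation of Laplace integrals}
\label{sub:laplace}

We begin with the count of positions and slopes. The set in part $(ii)$ below lies in a ball of radius $\cO(M)$ in $\R^{2d}$, so the trivial bound would be $\cO(M^{2d})$.

\begin{Lem}[positions and slopes near an upper envelope]
\label{lem:count}
Let $\rho,\ell\geq1$ and $M=\ceil{(\rho/\ell)^{1/\gamma}}$. Let $\cV$ be a family of real functions on $[0,1]^d$, each of which has $\cH^\beta$-norm at most $\rho$ after subtraction of a constant. Suppose that $\Psi=\sup_{V\in\cV}V$ is finite. Put $\xi_V(u)=\nabla V(u)/(\ell M)$ if $\beta>1$, and $\xi_V(u)=0$ otherwise. Then
\begin{itemize}
\item[(i)] $|V(v)-V(u)-\ell M\ip{\xi_V(u)}{v-u}|\leq d\ell(1+M^2\|v-u\|^2)$ for all $V\in\cV$ and all $u,v$;
\item[(ii)] the set $\{(Mu,\xi_V(u)):V\in\cV,\ V(u)\geq\Psi(u)-\ell\}$ meets $\cO(M^d)$ closed unit cubes of the lattice $\Z^{2d}$.
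\end{itemize}
\end{Lem}

\begin{proof}
By Taylor's formula, the left-hand side of $(i)$ is at most $d\rho\|v-u\|^\gamma$. Since $\rho\leq\ell M^\gamma$ and $t^\gamma\leq1+t^2$ for $t\geq0$, we obtain $(i)$.

Let $(a,\xi)$ and $(a',\xi')$ be two points of the set in $(ii)$, coming from $(V,u)$ and $(V',u')$. Then $V(u)\geq V'(u)-\ell$ and $V'(u')\geq V(u')-\ell$. Adding these inequalities gives
\[
[V(u')-V(u)]+[V'(u)-V'(u')]\leq2\ell.
\]
Apply $(i)$ to both brackets and divide by $\ell$. With $A=2d+2$, we get
\[
\ip{\xi-\xi'}{a-a'}\geq-A(1+\|a-a'\|^2).
\]
Set $w=\xi+(A+1)a$ and $w'=\xi'+(A+1)a'$. Then $\ip{w-w'}{a-a'}\geq\|a-a'\|^2-A$, and therefore
\begin{equation}
\label{eq:minty}
\|a-a'\|\leq\sqrt A+\|w-w'\|,\qquad\|\xi-\xi'\|\leq\|w-w'\|+(A+1)\|a-a'\|.
\end{equation}
We have $\|a\|\leq\sqrt dM$ and $\|\xi\|\leq\sqrt d\rho/(\ell M)\leq\sqrt dM^{\gamma-1}\leq\sqrt dM$. Hence all values of $w$ lie in $\cO(M^d)$ unit cubes of $\R^d$. By \eqref{eq:minty}, the points $(a,\xi)$ whose $w$ lies in one such cube form a set of diameter $\cO(1)$. This proves $(ii)$.
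\end{proof}

The lemma leads to a quadrature formula with positive weights and relative error. When $s=1$, the theorem allows $\cV$ to be the entire H\"older ball.

\begin{Th}[positive quadrature for Laplace integrals]
\label{th:quad}
Let $\nu$ be a Borel probability measure on $[0,1]^d$, and let $\rho\geq1$, $\eps\in(0,1/2)$ and $s\in\N$. Let $\cV$ be a non-empty family of real functions with $\|V\|_{\cH^\beta}\leq\rho$. If $s=1$, put $K=1$. If $s\geq2$, assume that $\cV$ spans a space of dimension at most $q$, and put $K=\binom{q+s-1}{s-1}$. Then there is a probability measure $\nu'$ on $[0,1]^d$ such that
\[
\left|\int e^V\dd\nu'-\int e^V\dd\nu\right|\leq\eps\int e^V\dd\nu\qquad\text{for all }V\in\cV.
\]
Moreover, $\nu'$ is supported on at most
\[
CK\left(\rho^{d/2}+\rho^{d/\beta}\eps^{-d/(s\beta)}\right)\log^d(\rho/\eps)
\]
points.
\end{Th}

\begin{proof}
We approximate all the integrands from one linear space and then match integrals on that space.

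\head{Step 1: bounding the envelope.}
Put $\bar V=V-\ln\int e^V\dd\nu$ and $\Psi=\sup_{V\in\cV}\bar V$. The functions $\bar V$ are uniformly bounded and equicontinuous, so $\Psi$ is continuous. Split $[0,1]^d$ into $\cO(\rho^{d/(\beta\wedge1)})$ cubes on each of which every $V$ oscillates by at most $1$. For a point $u$ in such a cube $Q$,
\[
e^{\bar V(u)}\nu(Q)\leq e\int_Qe^{\bar V}\dd\nu\leq e.
\]
Hence $\int_Qe^\Psi\dd\nu\leq e$. It follows that
\[
\ell=\ln\left(\frac8\eps\int e^\Psi\dd\nu\right)\quad\text{satisfies}\quad\ln(8/\eps)\leq\ell\lesssim\log(\rho/\eps).
\]

\head{Step 2: removing the linear part.}
Apply Lemma~\ref{lem:count} to the family $\{\bar V\}$ with this $\ell$. Partition $[0,1]^d$ into $M^d$ cubes of side $1/M$. Call a cube $Q$ \emph{active} for $V$ if $\bar V(u)\geq\Psi(u)-\ell$ at some $u\in Q$. In that case fix such a $u$, let $j\in\Z^d$ be the coordinatewise integer part of $\xi_{\bar V}(u)$, and call $(Q,j)$ a \emph{label}. By part $(ii)$ of the lemma, there are $\cO(M^d)$ labels in total, over all $V\in\cV$. By part $(i)$,
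\begin{equation}
\label{eq:factor}
e^{\bar V(v)}=c_{V,Q}\,e^{\ell M\ip jv}\,e^{r(v)}\quad\text{and}\quad|r(v)|\leq d(d+2)\ell\qquad\text{for }v\in Q,
\end{equation}
where $c_{V,Q}$ is a positive number and $r-V$ is an affine function.

\head{Step 3: expanding the remainder.}
Let $\delta=(\eps/200)^{1/s}$. Split each cube into $k^d$ equal subcubes, where $k=\ceil{(C\rho/\delta)^{1/\beta}/M}$. On a subcube, let $r_1$ be the difference between $V$ and its Taylor polynomial of degree $\ceil\beta-1$ at the center. For a suitable $C$, we have $|r_1|\leq\delta<1$. If $Q$ is active, then on each of its subcubes $r=r_0+r_1$, where $r_0$ is a polynomial of degree at most $\ceil\beta$ and $|r_0|\lesssim\ell$.

The polynomial $E_n(t)=\sum_{i<n}t^i/i!$ satisfies $|e^{-t}E_n(t)-1|\leq e^{2|t|}|t|^n/n!$. Therefore $E_s(r_1)$ approximates $e^{r_1}$ with relative error at most $e^2\delta^s\leq\eps/25$. Since $\ell\geq\ln(8/\eps)$, there is $n\lesssim\ell$, the same for all $V$ and all subcubes, for which $E_n(r_0)$ approximates $e^{r_0}$ with relative error at most $\eps/25$. Consequently,
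\begin{equation}
\label{eq:local}
|E_n(r_0)E_s(r_1)-e^r|\leq\frac\eps8e^r.
\end{equation}

On a fixed subcube, $E_n(r_0)$ is a polynomial of degree $\cO(\ell)$ in $d$ variables. The factor $E_s(r_1)$ lies in a fixed space of dimension at most $K$. Indeed, it equals $1$ if $s=1$. If $s\geq2$, then $r_1$ depends linearly on $V$, so $E_s(r_1)$ is a polynomial of degree at most $s-1$ in $q$ fixed functions.

For every label $(Q,j)$ and every subcube of $Q$, take the products of elements of these two spaces, multiply them by $e^{\ell M\ip jv}$, and extend them by zero outside the subcube. Let $\cE$ be the span of all the resulting functions. Since $Mk\leq M+(C\rho/\delta)^{1/\beta}$ and $M\leq2\rho^{1/\gamma}$,
\[
\dim\cE\lesssim K\ell^d(Mk)^d\lesssim K\ell^d\left(\rho^{d/2}+\rho^{d/\beta}\eps^{-d/(s\beta)}\right).
\]
Given $V$, use \eqref{eq:factor} and \eqref{eq:local} on its active cubes and the zero function on the others. This gives $h_V\in\cE$ with
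\begin{equation}
\label{eq:pointwise}
|e^{\bar V}-h_V|\leq\frac\eps8e^{\bar V}+e^{\Psi-\ell}\qquad\text{everywhere on }[0,1]^d.
\end{equation}

\head{Step 4: matching the integrals.}
By Lemma~\ref{lem:richter}, some probability measure $\nu'$ with at most $\dim\cE+2$ atoms gives the same integrals as $\nu$ to $e^\Psi$ and to every element of $\cE$. In particular, $e^{\Psi-\ell}$ has integral $\eps/8$ under both measures. Let $I=\int e^{\bar V}\dd\nu'$. Integrating \eqref{eq:pointwise} against $\nu$ and against $\nu'$, we obtain
\[
|I-1|\leq\frac\eps8(1+I)+\frac\eps4\leq\frac\eps2+\frac\eps8|I-1|.
\]
Thus $|I-1|\leq\eps$, as required.
\end{proof}

For the Lebesgue measure, the entire H\"older ball and small $\eps$, both terms of the bound with $s=1$ are necessary up to logarithms. Indeed, if $\nu'$ has $N$ atoms, at least half of the open cubes of a grid with side $h\asymp N^{-1/d}$ are empty. Placing bumps of height $1\wedge c\rho h^\beta$ in these cubes shows that $N\gtrsim(\rho/\eps)^{d/\beta}$. Taking $V(u)=-c\rho\|u-u_0\|^2$, with $u_0$ the center of an empty cube, shows that $N\gtrsim(\rho/\log\rho)^{d/2}$.

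Moment matching is the standard way to reduce Gaussian mixtures \citep{ghosal01}, and \citet{ma24} found the optimal number of atoms on the line for total variation and related divergences. Those errors do not control the ratio of two densities where both are exponentially small, whereas Theorem~\ref{th:quad} does. Step~1 is a covering argument of the kind used by \citet{stromme23}. We need its conclusion only inside a logarithm.

\subsection{Approximation of the score function}
\label{sub:score}

For a finitely supported measure, \eqref{eq:F} is a softmax average. Such an average can be approximated on the whole space, because subtracting a smooth maximum from the exponents keeps the denominator away from zero.

\begin{Lem}[approximation of softmax averages]
\label{lem:softmax}
Let $y_1,\dots,y_N\in\cB(1)$, and let $z_i(\theta)=\ip{a_i}\theta+c_i$, where $a_i\in[-1,1]^{D+1}$ and $|c_i|\leq A$. For every $m\in\N$ and $\eps\in(0,1)$ there is $\varphi\in\NN(L,W,S,B)$ with
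\[
\left\|\varphi-\frac{\sum_iy_ie^{z_i}}{\sum_ie^{z_i}}\right\|_{W^{m,\infty}(\R^{D+1})}\leq\eps.
\]
With $\Lambda=\log(DN/\eps)$, it has $L\lesssim\Lambda$, $\|W\|_\infty\vee S\lesssim DN\Lambda^9$ and $\log B\lesssim\Lambda^8+\log A$.
\end{Lem}

We construct this network in Appendix~\ref{sec:softmax}. We can now prove the main theorem. One network serves all noise levels $\sigma\geq\sigma_0$.

\begin{Th}[uniform approximation of the denoiser]
\label{th:main}
Let Assumption~\ref{as:model} hold. Let $m,s\in\N$, $R\geq1$, $\sigma_0\in(0,1]$ and $\eps\in(0,1/2)$. Put
\[
\rho=\frac{H(H+R)}{\sigma_0^2},\qquad N=\binom{D+s}{s-1}\left(\rho^{d/2}+\rho^{d/\beta}\eps^{-d/(s\beta)}\right),\qquad\Lambda=\log(DN/\eps).
\]
There is $\varphi\in\NN(L,W,S,B)$ such that, for every $\sigma\geq\sigma_0$ and $0\leq k\leq m$, the function $\varphi_\sigma(x)=\varphi(x/\sigma^2,1/\sigma^2)$ satisfies
\begin{align*}
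(i)&\quad|\varphi_\sigma-f_\sigma|_{W^{k,\infty}(\cB(R\sigma^2/\sigma_0^2))}\leq\eps\sigma^{-2k},\\
(ii)&\quad|\varphi_\sigma|_{W^{k,\infty}(\R^D)}\vee|f_\sigma|_{W^{k,\infty}(\R^D)}\leq C_k\sigma^{-2k},
\end{align*}
where $C_k$ depends only on $k$. In addition,
\[
L\lesssim\Lambda,\qquad\|W\|_\infty\vee S\lesssim DN\Lambda^C,\qquad\log B\lesssim\Lambda^8.
\]
\end{Th}

\begin{proof}
We discretize $\nu$, compare the derivatives of the two denoisers, and apply Lemma~\ref{lem:softmax}.

\head{Step 1: discretizing the latent law.}
Consider the functions $V_{\eta,\tau}$ from \eqref{eq:F} with $\|\eta\|\leq R/\sigma_0^2+1$ and $0\leq\tau\leq\sigma_0^{-2}$. They span a space of dimension at most $D+1$. By the Leibniz rule, their H\"older norms are at most $C_*\rho$, where $1\leq C_*\lesssim1$. Apply Theorem~\ref{th:quad} with accuracy $\delta=c\eps/\log^{2m+2}(1/\eps)$, where $c$ is a small constant. We get a measure with $N'\lesssim N\Lambda^C$ atoms $u_i$.

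Add $\delta e^{-2C_*\rho}/N'$ to each weight, and call the result $\nu'$. Its weights $w_i$ satisfy $|\ln w_i|\lesssim\rho+\Lambda$. Since $|V_{\eta,\tau}|\leq C_*\rho$, the integrals of $e^{V_{\eta,\tau}}$ are still reproduced with relative error at most $2\delta$. Let $F'$ be given by \eqref{eq:F} with $\nu'$ in place of $\nu$.

\head{Step 2: comparing the derivatives.}
Fix $\|\eta\|\leq R/\sigma_0^2$ and $0\leq\tau\leq\sigma_0^{-2}$. Let $Y=g(u)$, where $u$ is drawn from the law proportional to $e^{V_{\eta,\tau}}\nu$. Define $Y'$ from $\nu'$ in the same way. For $\|z\|\leq1$,
\[
\E e^{\ip zY}=\frac{\int e^{V_{\eta+z,\tau}}\dd\nu}{\int e^{V_{\eta,\tau}}\dd\nu}\leq e,\qquad\text{so}\qquad\left|\E e^{\ip zY}-\E e^{\ip z{Y'}}\right|\lesssim\delta.
\]
For a unit vector $v$, the number $\ip v{\partial_\eta^\bk F(\eta,\tau)}$ is the joint cumulant of $\ip vY$ and the $|\bk|$ coordinates of $Y$ selected by $\bk$. The same holds for $F'$ and $Y'$. If $c$ is small enough, Lemma~\ref{lem:cumulant} gives
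\begin{equation}
\label{eq:derivs}
\|\partial_\eta^\bk F(\eta,\tau)-\partial_\eta^\bk F'(\eta,\tau)\|\leq C\delta\log^{2m+2}(1/\delta)\leq\eps/2,\qquad|\bk|\leq m.
\end{equation}
The cumulant representation holds at every $(\eta,\tau)$. It shows that $\partial_\eta^\bk F$ and $\partial_\eta^\bk F'$ are bounded on $\R^{D+1}$ by a constant depending only on $|\bk|$.

\head{Step 3: constructing the network.}
The function $F'$ is the softmax average with $y_i=g(u_i)$ and $z_i(\eta,\tau)=\ip\eta{y_i}-\tau\|y_i\|^2/2+\ln w_i$. Lemma~\ref{lem:softmax} provides a network $\varphi$ of the stated configuration with $\|\varphi-F'\|_{W^{m,\infty}(\R^{D+1})}\leq\eps/2$. Substitute $\eta=x/\sigma^2$ and $\tau=\sigma^{-2}$. Then $(i)$ follows from \eqref{eq:derivs}, and $(ii)$ follows from the global bounds of Step~2.
\end{proof}

With $s=1$ and fixed $H$ and $\eps$, the size is $D$ times \eqref{eq:answer}, up to logarithms. If instead $D$ is fixed, take $s=\ceil{\log(1/\eps)}$. Then $\binom{D+s}{s-1}\leq s^{D+1}$ and $\eps^{-1/s}\leq e$, so the size is $\rho^{d/\gamma}$ times a power of $\log(\rho/\eps)$. Replacing $\eps$ by $\eps\sigma_0^{2m+2}$ gives the score itself to accuracy $\eps$ in $W^{m,\infty}(\cB(R))$ at this cost. For an affine $g$, this covers every distribution on a fixed cube in $\cB(1)$, with size $(\sqrt R/\sigma_0)^D$ up to logarithms.

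The closest earlier result is \citet[Theorem 3.2]{yp25b}. It treats the uniform law $\nu$, measures the error in $L^2(p_\sigma)$, and bounds the H\"older norm of each coordinate of $g$, so that $H\lesssim\sqrt D$ in our notation. For errors $\eps\sigma^{-2k}$ in the derivatives of the denoiser, its size bound is, up to logarithms,
\[
D^{16+P}\sigma^{-48-4P}\left[(D/\sigma^2)^{d}+(D/\sigma^2)^{d/\beta}\eps^{-d/\beta}\right],\qquad P=\binom{d+\ceil\beta-1}d.
\]
Theorem~\ref{th:main} with $\sigma_0=\sigma$ and $R=1+\sigma(\sqrt D+2\sqrt{\ln(1/\eps)})$ gives an $L^2(p_\sigma)$ error of the same order, since the complement of $\cB(R)$ has probability at most $\eps^2$. For every fixed $s$, its size is, up to logarithms,
\[
D^s\left[(D/\sigma^2)^{d/2}+(D/\sigma^2)^{d/\beta}\eps^{-d/(s\beta)}\right].
\]
So even for the averaged error, the choice $s=2$ improves the powers of $D$, $\sigma$ and $\eps$ together. On the other hand, that paper tracks the dependence on $m$, and its depth grows only as $\log\log(1/\eps)$ in terms of $\eps$. A softmax combination of local approximations is also used by \citet{mu26}, for ReLU networks and supports of low Minkowski dimension.

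We illustrate the use of uniform accuracy with guided sampling. In the variables $(\eta,\tau)$, the reverse diffusion is $\dd\eta_\tau=F(\eta_\tau,\tau)\dd\tau+\dd\mathsf B_\tau$ with $\eta_0=0$, where $\mathsf B$ is a Brownian motion, and $\sigma^2\eta_{1/\sigma^2}$ has density $p_\sigma$ \citep{montanari23}. Guidance with weight $w\geq0$ uses the drift $(1+w)F_1-wF_0$, where $F_0$ and $F_1$ correspond to two data distributions.

\begin{Co}[approximation of guided diffusions]
\label{co:guidance}
Let $F_0,F_1$ come from two distributions satisfying Assumption~\ref{as:model}. Let $\varphi_0,\varphi_1$ be their networks from Theorem~\ref{th:main} with $R=1+2w+\sigma_0(\sqrt D+2\sqrt{\ln(1/\eps)})$. Replacing $F_0,F_1$ by $\varphi_0,\varphi_1$ changes the law of the guided path on $[0,\sigma_0^{-2}]$ by at most $C(1+w)\eps/\sigma_0$ in total variation.
\end{Co}

\begin{proof}
Both drifts are bounded and Lipschitz in $\eta$. The exact path satisfies $\|\eta_\tau\|\leq(1+2w)\tau+\|\mathsf B_\tau\|$. By Gaussian concentration, at each time it lies outside $\cB(R/\sigma_0^2)$ with probability at most $\eps^2$. The drifts differ by at most $(1+2w)\eps$ inside this ball and by $\cO(1+w)$ outside it. Girsanov's theorem bounds the Kullback--Leibler divergence by $C(1+w)^2\eps^2/\sigma_0^2$, and Pinsker's inequality gives the claim.
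\end{proof}

\subsection{Optimal network size and sample size}
\label{sub:opt}

In this subsection $H=1$, $R\geq1$, $\sigma\in(0,1]$ and $\rho=(1+R)/\sigma^2$. Both lower bounds come from the following family. We identify $[0,1)^d$ with the torus.

\begin{Lem}[well-separated denoisers]
\label{lem:family}
There are constants $c_*,\rho_0>0$ with the following property. For $\rho\geq\rho_0$, there exist an even integer $M\asymp(\rho/\log^2\rho)^{1/\gamma}$, a $\Z^d$-periodic map $g:\R^d\to\R^{D_0}$ with $\|g\|_{\cH^\beta(\R^d)}\leq1$, and $(M/2)^d$ disjoint cubes $Q_v$ of side $1/M$ in the torus. Given $a\in(0,1]$ and a binary vector $\omega=(\omega_v)$, let $f^\omega_\sigma$ be the denoiser for the latent density proportional to $1+a\sum_v\omega_v\mathbf 1_{Q_v}$. Then
\[
\|f^\omega_\sigma-f^{\omega'}_\sigma\|_{L^\infty(\cB(R))}\geq c_*a\qquad\text{whenever }\omega\neq\omega'.
\]
Here $D_0=2d+2$ if $\beta\geq2$, and $D_0\lesssim\log\rho$ otherwise.
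\end{Lem}

The proof is in Appendix~\ref{sec:family}. All these latent densities take values in $[1/2,2]$.

\begin{Th}[lower bound on the network size]
\label{th:lower}
Let $\rho\geq\rho_0$ and $L,S,B\geq1$. Suppose that each denoiser from Lemma~\ref{lem:family} with $a=1$ is within $c_*/4$ in $L^\infty(\cB(R))$ of a GELU network that has depth at most $L$ and at most $S$ non-zero weights, of magnitude at most $B$. Then
\[
SL\log(SB\rho)\gtrsim(\rho/\log^2\rho)^{d/\gamma}.
\]
\end{Th}

\begin{proof}
We count networks, as in \citet{schmidt20}. Round every weight towards zero to a multiple of $\delta$. We have $|\gelu(t)|\leq|t|$ and $|\gelu'(t)|\leq2$. By induction on $j$, each output of the $j$-th affine map is at most $R(SB)^j$ in absolute value on $\cB(R)$, and rounding changes it by at most $\delta R(3SB)^j$. Choose $\delta$ so that $\sqrt{D_0}\,\delta R(3SB)^L=c_*/5$. By Lemma~\ref{lem:family}, different $\omega$ then give different rounded networks.

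After deletion of the hidden neurons with no outgoing weights, each hidden layer has at most $S$ neurons. A rounded network is therefore specified by its depth and by $S$ pairs, each consisting of one of at most $L(S+D_0+1)^2$ positions and one of at most $2B/\delta+1$ values. Since $R\leq\rho$ and $D_0\lesssim\log\rho$, the logarithm of the number of such networks is $\cO(SL\log(SB\rho))$. It must be at least $(M/2)^d\ln2$.
\end{proof}

The networks of Theorem~\ref{th:main} have polylogarithmic $L$ and $\log B$. Among such networks, the exponent $d/\gamma$ is therefore optimal for every $\beta>0$. Theorem~\ref{th:lower} leaves open whether much deeper networks can be smaller, and it does not address the dependence on $\eps$.

We turn to estimation. An assumption on $\nu$ is now unavoidable: an atom too light to appear in the sample can determine the denoiser near it. Let $\cP$ consist of the pairs $(g,\nu)$ in which $g:\R^d\to\R^D$ is $\Z^d$-periodic, $\|g\|_{\cH^\beta(\R^d)}\leq1$, and $\nu$ has a density with values in $[1/2,2]$. Both $g$ and $\nu$ are unknown. We observe independent copies $Y_1,\dots,Y_n$ of $g(U)$ and form the empirical denoiser
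\[
\widehat f_\sigma(x)=\frac{\sum_iY_i\,e^{-\|x-Y_i\|^2/(2\sigma^2)}}{\sum_ie^{-\|x-Y_i\|^2/(2\sigma^2)}}.
\]

\begin{Th}[minimax rate of uniform estimation]
\label{th:minimax}
For all $D$ and $n$,
\[
(i)\quad\sup_{\cP}\E\|\widehat f_\sigma-f_\sigma\|_{L^\infty(\cB(R))}\lesssim\sqrt{\frac{\rho^{d/\gamma}\log\rho}n}.
\]
If $\rho\geq\rho_0$ and $D\geq D_0$, then every estimator $\widetilde f$ satisfies
\[
(ii)\quad\sup_{\cP}\E\|\widetilde f-f_\sigma\|_{L^\infty(\cB(R))}\gtrsim1\wedge\sqrt{\frac{(\rho/\log^2\rho)^{d/\gamma}}n}.
\]
\end{Th}

\begin{proof}
A union bound over the query points would introduce a factor $\sqrt D$ in $(i)$. We avoid it by writing the integrand locally as an inner product in a Hilbert space.

\head{Step 1: summing over the cubes.}
Put $G=(g,-\|g\|^2/2)$, so that $\|G\|_{\cH^\beta(\R^d)}\lesssim1$. For $x\in\cB(R)$, let $\theta=(x,1)/\sigma^2$ and $V=\ip\theta G$. Then $\|\theta\|\leq\rho$. Split the torus into cubes $Q$ of side $1/M$ with centers $u_Q$, where now $M=\ceil{\rho^{1/\gamma}}$. Write $t=M(u-u_Q)$.

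Let $G_Q/\rho$ be the remainder of the Taylor expansion of $G$ at $u_Q$, of order one if $\beta>1$ and of order zero otherwise. Then
\begin{equation}
\label{eq:split}
V(u)=V(u_Q)+\ip{\xi_Q}t+\ip{\theta/\rho}{G_Q(u)},\qquad\|G_Q(u)\|\lesssim1\ \text{ for }\|t\|_\infty\leq3.
\end{equation}
Here $\xi_Q\in\R^d$ depends on $x$, while $G_Q$ does not. On the shifted cube $Q'=Q+2\operatorname{sign}(\xi_Q)/M$, we have $\ip{\xi_Q}t\geq\|\xi_Q\|_1$. Hence $e^{V(u_Q)+\|\xi_Q\|_1}\lesssim M^d\int_{Q'}e^V\dd u$. Each cube of the torus occurs as $Q'$ at most $3^d$ times, and the density of $\nu$ is at least $1/2$. Therefore
\begin{equation}
\label{eq:sum}
\sum_Qe^{V(u_Q)+\|\xi_Q\|_1}\lesssim M^d\int e^V\dd\nu.
\end{equation}

\head{Step 2: separating the query from the sample.}
For $u\in Q$, consider the following element of a tensor product of three Hilbert spaces:
\[
\Gamma_Q(u)=(t^\bk)_{\bk\in\Z_+^d}\otimes\left(\frac{G_Q(u)^{\otimes j}}{\sqrt{j!}}\right)_{j\geq0}\otimes(1,g(u)).
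\]
It does not depend on $x$, and its norm is $\cO(1)$ because $\|t\|_\infty\leq1/2$. By \eqref{eq:split}, the vector $e^{V(u)}(1,g(u))$ is obtained by pairing the first two factors of $\Gamma_Q(u)$ with
\[
e^{V(u_Q)}\left(\frac{\xi_Q^\bk}{\bk!}\right)_{\bk\in\Z_+^d}\otimes\left(\frac{(\theta/\rho)^{\otimes j}}{\sqrt{j!}}\right)_{j\geq0},
\]
whose norm is at most $e^{V(u_Q)+\|\xi_Q\|_1+1/2}$. Let $\nu_n$ be the empirical measure of the latent sample, and put $\zeta_Q=\int_Q\Gamma_Q\,\dd(\nu_n-\nu)$. By \eqref{eq:sum}, simultaneously for all $x\in\cB(R)$,
\[
\left\|\int(1,g)\,e^V\dd(\nu_n-\nu)\right\|\lesssim M^d\max_Q\|\zeta_Q\|\int e^V\dd\nu.
\]
Moreover, $\|\widehat f_\sigma(x)\|\leq1$ and
\[
\widehat f_\sigma(x)-f_\sigma(x)=\frac{\int(g-\widehat f_\sigma(x))\,e^V\dd(\nu_n-\nu)}{\int e^V\dd\nu}.
\]
It follows that $\|\widehat f_\sigma-f_\sigma\|_{L^\infty(\cB(R))}\lesssim M^d\max_Q\|\zeta_Q\|$.

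We have $\nu(Q)\leq2M^{-d}$. Lemma~\ref{lem:pinelis}, a union bound over the $M^d$ cubes and integration of the tail give
\[
M^d\,\E\max_Q\|\zeta_Q\|\lesssim\sqrt{\frac{M^d\log\rho}n}+\frac{M^d\log\rho}n.
\]
The error never exceeds $2$, so the second term can be dropped. This proves $(i)$.

\head{Step 3: the lower bound.}
Take $M$ and $g$ from Lemma~\ref{lem:family}, padding $g$ with zeros if $D>D_0$. Let $a=1\wedge\sqrt{M^d/n}$, let $\omega=0$, and let $\omega'$ have one non-zero entry. The $\chi^2$-divergence of the second latent law from the first is at most $a^2M^{-d}$. So the Kullback--Leibler divergence between the laws of the two samples is at most $1$. The two denoisers are $c_*a$ apart, and Le Cam's two-point bound \citep[Theorem 2.2]{tsybakov09} gives $(ii)$.
\end{proof}

Empirical scores have been analyzed in the density-weighted $L^2$ norm, with a regularized denominator, by \citet{wibisono24}. Theorem~\ref{th:minimax} shows that over $\cP$ no regularization is needed, even for the supremum over a ball in arbitrarily high dimension. Finally, $\nu_n$ is itself an admissible latent law. Theorem~\ref{th:main} therefore compresses $\widehat f_\sigma$, with additional error $\eps$, into a GELU network whose size bound does not depend on $n$.

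\appendix

\section{Deferred proofs}
\label{sec:deferred}

\subsection{Proof of Lemma~\ref{lem:softmax}}
\label{sec:softmax}

\head{Step 1: a smooth maximum.}
Since $\gelu(t)-(t\vee0)=-|t|\Phi(-|t|)\in[-1/2,0]$, the function $\kappa(a,b)=b+\gelu(a-b)+1/2$ satisfies
\[
a\vee b\leq\kappa(a,b)\leq(a\vee b)+1/2.
\]
Combine $z_1,\dots,z_N$ by a binary tree of such functions, of height $J=\ceil{\log_2N}$, repeating inputs if necessary. Its output $z_*$ satisfies $\max_iz_i\leq z_*\leq\max_iz_i+J/2$.

Every derivative of $\kappa$ of positive order is bounded. Suppose that the derivatives of order $k$ of its two inputs are bounded by $T^k$ for $1\leq k\leq m$. By Fa\`a di Bruno's formula, those of its output are bounded by $(CT)^k$. The constant does not depend on $D$, since such a derivative involves at most $m$ variables. At the leaves we may take $T=1$. Hence all derivatives of $z_*$ of orders $1,\dots,m$ are bounded by $C^{mJ}\leq(2N)^{\cO(1)}$ on $\R^{D+1}$.

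\head{Step 2: the exponentials and the quotient.}
The $l$-th coordinate of the softmax average is $P_l/Q$, where
\[
P_l=\frac1{2N}\sum_iy_{i,l}\,e^{-(z_*-z_i)},\qquad Q=\frac1{2N}\sum_ie^{-(z_*-z_i)}.
\]
Here $z_*-z_i\geq0$, $|P_l|\leq1/2$ and $(2N)^{-2}\leq Q\leq1/2$. Take the networks of Lemma~\ref{lem:yp} with accuracy $\delta\leq1/(8N^2)$ and $K=\ceil{\log_2(8N^2)}$. Define $\widetilde P_l$ and $\widetilde Q$ by replacing each exponential with $\varphi_{exp}(z_*-z_i)$. Then $(\widetilde P_l,\widetilde Q)$ takes values in $[-1,1]\times[2^{-K},1]$. Put $\varphi_l=\varphi_{div}(\widetilde P_l,\widetilde Q)$ and write
\[
\varphi_l-\frac{P_l}Q=\left(\varphi_{div}(\widetilde P_l,\widetilde Q)-\frac{\widetilde P_l}{\widetilde Q}\right)+\frac{\widetilde P_l-P_l}{\widetilde Q}+\frac{P_l(Q-\widetilde Q)}{Q\widetilde Q}.
\]
By Step~1 and the chain rule, the $W^{m,\infty}(\R^{D+1})$-norms of $P_l,\widetilde P_l,Q,\widetilde Q,1/Q,1/\widetilde Q$ are at most $(2N)^{\cO(1)}$. Those of $\widetilde P_l-P_l$ and $\widetilde Q-Q$ are at most $(2N)^{\cO(1)}\delta$. The chain rule and the Leibniz rule now bound each of the three terms by $(2N)^{\cO(1)}\delta$. So $\delta=\eps D^{-1/2}(2N)^{-C}$, with $C$ large, gives the required accuracy, and $\log(1/\delta)\lesssim\Lambda$.

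\head{Step 3: the configuration.}
The identity $t=\gelu(t)-\gelu(-t)$ carries a number through a layer exactly. We use it to equalize depths. We also insert it between consecutive blocks, so that their weight matrices are never multiplied together.

The affine maps computing $z_i$, $\widetilde P_l$ and $\widetilde Q$ use $\cO(DN)$ weights. The tree, with the $z_i$ carried alongside it, uses $\cO(N\Lambda)$ weights and $\cO(\Lambda)$ layers. The $N$ exponentials use $\cO(N\Lambda^4)$ weights, and the $D$ divisions use $\cO(D\Lambda^9)$. Apart from the biases $c_i$, all weights are at most $e^{\cO(\Lambda^8)}$ in absolute value.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:family}}
\label{sec:family}

\head{Step 1: the surface and the queries.}
Let $M$ be the largest power of two with $M^\gamma\leq c_1\rho/\log^2\rho$, where $c_1\in(0,1)$ is chosen below. For large $\rho$ we have $M\geq4$. Put $J=\log_2M$ if $\beta<2$, and $J=1$ otherwise. With $\mathsf e(t)=(\cos2\pi t,\sin2\pi t)$, define
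\[
g(u)=c_0\left(\mathsf e(u_1),\ \big(J^{-1/2}2^{-j\beta}\mathsf e(2^ju_i)\big)_{1\leq i\leq d,\,1\leq j\leq J}\right)\in\R^{D_0},\qquad D_0=2+2dJ.
\]
The H\"older norms of $2^{-j\beta}\mathsf e(2^ju_i)$ are bounded uniformly in $j$. So $\|g\|_{\cH^\beta(\R^d)}\leq1$ for a suitable constant $c_0$. Note that $\|g(u)\|$ does not depend on $u$.

Let $\cG=\{0,1/M,\dots,1/2-1/M\}^d$, $Q_0=[-\frac1{2M},\frac1{2M})^d$ and $Q_v=v+Q_0$ for $v\in\cG$. The query
\[
x_v=\frac R{\sqrt{dJ}}\left(0,\ \big(\mathsf e(2^jv_i)\big)_{i,j}\right)
\]
has norm $R$. As a function of $u$, the likelihood $e^{-\|x_v-g(u)\|^2/(2\sigma^2)}$ is proportional to $e^{-\Delta(u-v)}$, where
\[
\Delta(t)=\frac{c_0R}{\sigma^2J\sqrt d}\sum_{i=1}^d\sum_{j=1}^J2^{-j\beta}\left(1-\cos(2\pi2^jt_i)\right).
\]
This function has period $1/2$ in each coordinate.

\head{Step 2: localization.}
Suppose that $t\notin Q_0+(\Z/2)^d$. Then some coordinate of $t$ is at distance $\delta\in[\frac1{2M},\frac14]$ from $\Z/2$. If $\beta<2$, there is $1\leq j\leq J$ with $2^j\delta\in(1/4,1/2]$, and the corresponding term of the sum is at least $M^{-\beta}$. If $\beta\geq2$, the term with $j=1$ is at least $cM^{-2}$. Since $R/\sigma^2\geq\rho/2$ and $J\lesssim\log\rho$, in both cases
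\[
\Delta(t)\gtrsim\frac\rho{JM^\gamma}\gtrsim\frac{\log\rho}{c_1}.
\]
On the other hand, $\Delta(0)=0$ and $\|\nabla\Delta\|\lesssim\rho M$. Thus
\[
I=\int_{Q_0}e^{-\Delta(t)}\dd t\gtrsim(\rho M)^{-d}\geq\rho^{-d(1+1/\gamma)}.
\]
The hidden constants do not depend on $c_1$. We can therefore choose $c_1$ so small that $e^{-\Delta}\leq I/\rho$ outside $Q_0+(\Z/2)^d$.

\head{Step 3: reading one bit.}
Let $w=1+a\sum_{v'}\omega_{v'}\mathbf 1_{Q_{v'}}$. The inner product of $f^\omega_\sigma(x_v)$ with the unit vector $(\mathsf e(v_1),0)$ equals
\[
T_v(\omega)=c_0\,\frac{\int\cos(2\pi(u_1-v_1))\,e^{-\Delta(u-v)}w(u)\,\dd u}{\int e^{-\Delta(u-v)}w(u)\,\dd u}.
\]
The denominator lies between $I$ and $2(2^d+1)I$. In the numerator, the constant part of $w$ contributes zero, because shifting $u_1$ by $1/2$ changes the sign of the cosine and preserves $\Delta$. The cubes $Q_{v'}$ with $v'\neq v$ avoid $Q_v+(\Z/2)^d$, so together they contribute at most $aI/\rho$ in absolute value. On $Q_v$ the cosine is at least $1/2$. Hence
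\[
|T_v(\omega)|\leq\frac{c_0a}\rho\quad\text{if }\omega_v=0,\qquad T_v(\omega)\geq\frac{c_0a(1/2-1/\rho)}{2(2^d+1)}\quad\text{if }\omega_v=1.
\]
For large $\rho$, these two ranges are at least $c_*a$ apart.\hfill$\square$

\section{Auxiliary results}
\label{sec:aux}

\begin{Lem}[Richter--Tchakaloff theorem; see \citealp{bayer06}]
\label{lem:richter}
Let $\nu$ be a Borel probability measure on $[0,1]^d$, and let $h_1,\dots,h_n$ be bounded Borel functions. There is a probability measure $\nu'$ on $[0,1]^d$, supported on at most $n+1$ points, with $\int h_i\,\dd\nu'=\int h_i\,\dd\nu$ for all $i$.
\end{Lem}

\begin{Lem}[\citealp{yp25a}, Lemmas 3.11 and 3.14]
\label{lem:yp}
Let $m\in\N$ and $\delta\in(0,1)$, and let $K\geq3$ be an integer. There are GELU networks with
\[
\|\varphi_{exp}(t)-e^{-t}\|_{W^{m,\infty}([0,\infty))}\leq\delta,\qquad\|\varphi_{div}(a,b)-a/b\|_{W^{m,\infty}([-1,1]\times[2^{-K},1])}\leq\delta.
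\]
Both have depth $\cO(\log(K\log(1/\delta)))$. The first has $\|W\|_\infty\vee S\vee\log B\lesssim\log^4(1/\delta)$. The second has $\|W\|_\infty\vee S\lesssim K^5\log^4(1/\delta)$ and $\log B\lesssim K^4\log^4(1/\delta)$.
\end{Lem}

\begin{Lem}[Bernstein's inequality in a Hilbert space, \citealp{pinelis94}]
\label{lem:pinelis}
Let $X_1,\dots,X_n$ be i.i.d.\ elements of a separable Hilbert space with $\|X_1\|\leq A$ and $\E\|X_1\|^2\leq v$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\left\|\frac1n\sum_{i=1}^nX_i-\E X_1\right\|\leq C\left(\sqrt{\frac{vt}n}+\frac{At}n\right),
\]
where $C$ is an absolute constant.
\end{Lem}

\begin{Lem}[stability of cumulants]
\label{lem:cumulant}
Let $Y,Y'$ be random vectors in $\cB(1)$ with $|\E e^{\ip zY}-\E e^{\ip z{Y'}}|\leq\delta$ for all $\|z\|\leq1$, where $\delta\in(0,1)$. For unit vectors $v_1,\dots,v_k$, the joint cumulants of $(\ip{v_i}Y)_{i\leq k}$ and of $(\ip{v_i}{Y'})_{i\leq k}$ differ by at most $C_k\delta\log^{2k}(1/\delta)$, where $C_k$ depends only on $k$.
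\end{Lem}

\begin{proof}
For a unit vector $v$, let $h(t)=\E e^{t\ip vY}-\E e^{t\ip v{Y'}}$. Its $i$-th Taylor coefficient is at most $2/i!$ in absolute value. So, for some $n$ with $k\leq n\leq k+C\log(1/\delta)$, its Taylor polynomial of degree $n$ is bounded by $2\delta$ on $[-1,1]$. Markov's inequality for derivatives of polynomials, applied $j\leq k$ times, gives
\[
|\E\ip vY^j-\E\ip v{Y'}^j|=|h^{(j)}(0)|\leq2\delta n^{2j}.
\]
By polarization, the same bound holds for mixed moments of order $j$, up to a factor depending on $j$. A joint cumulant of order $k$ is a fixed polynomial in these moments, and all of them lie in $[-1,1]$. The claim follows.
\end{proof}

\end{document}
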